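# The Minimax Rate of Unlearning Offline Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine unlearning requires that a decision released after a deletion request be hard to distinguish from one computed without the deleted records. Ye et al. (2026) posed this problem for offline stochastic multi-armed bandits (MAB). Their upper bounds improve like $1/\varepsilon$, their lower bounds decay like $e^{-\varepsilon}$, and they leave lower bounds for multi-source requests open. We determine the minimax sub-optimality up to universal constants, for all $\varepsilon\ge0$ and $\delta\le1/4$. Under the fixed-sample model, the result covers every single-source request and every multi-source request whose source arms retain comparable numbers of samples. If one arm is left with $n$ samples, unlearning adds $\Theta(e^{-\varepsilon}/\sqrt n)$ to the learning rate. With $\ell$ source arms, there is a phase transition at $e^{\varepsilon}=(1-\delta)\ell$, and we find the rate on both sides of it and inside the critical window. The optimal algorithm builds a shortlist from the retained data and uses the deleted data only to choose within it. We also obtain matching bounds under the distribution model outside a narrow range of deletion sizes, and the exact error exponent when $C^*\in(1,2)$.

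## 1 Introduction

Recommendation and advertising systems choose actions from logs of user feedback, and users may later withdraw their records. Machine unlearning (Cao & Yang, 2015) studies how to honor such requests. The usual requirement is that the updated output be $(\varepsilon,\delta)$-indistinguishable from the output of a run on the retained data (Ginart et al., 2019; Sekhari et al., 2021).

Ye et al. (2026) brought this requirement to offline MAB. Their algorithms switch between adding Gaussian noise to a lower confidence bound (LCB) and *rollback*, which recomputes the decision from the retained data. For small $\varepsilon$ and requests from one arm, their bounds match up to logarithmic factors in several regimes. As $\varepsilon$ grows, the gap becomes exponential in $\varepsilon$. They list three open problems on MAB: closing the gaps, proving multi-source lower bounds, and treating multi-source requests under the distribution model.

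We address these problems through two questions. (1) What is the exact trade-off between sub-optimality and privacy? (2) How does it change with the number of arms that lose data?

**Table 1.** Minimax sub-optimality of unlearning.

| Model | Type | Ye et al. (2026) | This paper |
|---|---|---|---|
| $\mathcal M_f$ | Single | $O\Big(\sqrt{\frac{\ln(Nm)}{N_*}}+\min\Big\{\sqrt{\frac{\ln(Nm)}{n}},\frac{k\gamma}{N(a_0)}\Big\}\Big)$ and $\Omega\big(\frac{e^{-\varepsilon}}{\sqrt n}\big)$ | $\Theta\big(\rho+\frac{e^{-\varepsilon}}{\sqrt n}\big)$ |
| $\mathcal M_f$ | Multi | Upper bound only (see Section 3.3.3) | $\Theta(\rho+\Psi(\ell,n))$ |
| $\mathcal M_d$, $C^*\ge2$ | Single | Gaps in $\varepsilon$, $k$ and logarithms | $\Theta\Big(\sqrt{\frac{C^*\ln M}{N}}+\frac{e^{-\varepsilon}}{\sqrt n}\Big)$ |
| $\mathcal M_d$, $C^*\ge2$ | Multi | Open | $\Theta\Big(\sqrt{\frac{C^*\ln M}{N}}+\Psi(\ell,n)\Big)$ |
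| $\mathcal M_d$, $C^*<2$ | Both | Single-source only; exponents differ | Exact exponent |

*Here $\gamma=\sqrt{2\ln(1.25/\delta)}/\varepsilon$ and $M=\min\{m,\lfloor C^*\rfloor\}$. The quantities $\rho\le\sqrt{\ln(m+1)/N_*}$ and $\Psi$ are defined in (1) and (2). Under $\mathcal M_f$, each of the $\ell$ source arms retains $\Theta(n)$ samples. Under $\mathcal M_d$, each loses up to $k$ samples, $n=\max\{1,N/C^*-k\}$, and the conditions of Remark 3.10 apply.*

**Our contributions.**

*Algorithm and upper bounds.* We introduce the shortlist mechanism. It selects at most $K=e^\varepsilon/(1-\delta)$ plausible arms from the retained data, then lets the full data decide among them. It works with $\delta=0$ and allows all samples of an arm to be deleted.

*Lower bounds.* We show that no algorithm does better by more than a constant factor in the first four rows of Table 1, even with unlimited storage. Rollback is order-optimal when $K\le\sqrt\ell$. The cost of unlearning then collapses as $K$ passes from $\ell/2$ to $\ell$.

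*Extensions.* For arbitrarily unbalanced requests, our bounds match after a shift of $\frac12\ln(1+\varepsilon)+3$ in $\varepsilon$. For $C^*\in(1,2)$, we find the exact exponential rate.

### 1.1 Related Work

**Machine unlearning.** Apart from Ye et al. (2026), the closest work is Regehr et al. (2026). They determine the unlearning rate for smooth strongly convex losses up to the condition number, for adversarial requests that leave a constant fraction of the data. In their core-swap algorithm, the run on retained data puts a little mass on every possible full-data solution, and the real run moves its main mass to the actual one. The last step of our algorithm is a finite version of that idea. When $\ell>K$, however, not every arm can be given enough mass, and deciding which arms to cover becomes a statistical problem. Solving that problem sharply is the main work here. Nguyen-Tang & Arora (2026) study a different question, exact unlearning in online reinforcement learning.

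**Learning for offline stochastic multi-armed bandits.** Rashidinejad et al. (2021) and Xiao et al. (2021) give minimax rates up to logarithmic factors without deletions. Our expression for the learning rate is the known one for maxima of Gaussians with unequal variances (see van Handel, 2017). Choosing a subset that contains a good population is a classical problem (Gupta, 1965; Desu & Sobel, 1968). From that literature we borrow the rule of keeping arms close to the empirical leader, and the comparison with a least favorable configuration.

**Differential privacy.** Our mixing step is a form of randomized response (Warner, 1965). Our multi-source lower bound starts from the packing argument of differential privacy (Hardt & Talwar, 2010), which Regehr et al. (2026) adapt to unlearning. Their hard instances share one retained dataset. Ours remain partly distinguishable after deletion, so we combine packing with a change of measure.

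## 2 Preliminaries

### 2.1 Learning for Offline Stochastic MAB

**Offline dataset.** There are $m$ arms, and arm $a$ has an unknown reward distribution on $[0,1]$ with mean $\mu(a)$. Let $a^*$ be a best arm and $\mathrm{gap}(a)=\mu(a^*)-\mu(a)$. A dataset $D$ is a multiset of $N$ arm–reward pairs, of which $N(a)$ belong to arm $a$. Rewards are independent given the arms. In the *fixed-sample model* $\mathcal M_f$, the vector $\mathbf N=(N(a))_a$ is fixed. In the *distribution model* $\mathcal M_d$, the arms are i.i.d. draws from an unknown policy $d$.

**Data coverage condition.** Under $\mathcal M_f$, we assume that $a^*$ lies in the *candidate set* $\mathcal C=\{a:N(a)\ge N_*\}$, where $N_*\ge1$. The problem is trivial unless $|\mathcal C|\ge2$, so we assume this too. Under $\mathcal M_d$, we assume $m\ge2$ and $d(a^*)\ge1/C^*$. The parameters $N_*$ and $C^*$ define the minimax problem, and algorithms may use them.

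### 2.2 Unlearning for Offline Stochastic MAB

A request $U\subseteq D$ removes $k(a)$ samples of arm $a$. We call $\mathbf k=(k(a))_a$ its *profile*, and write $D'=D\setminus U$ and $N'(a)=N(a)-k(a)$. As in Ye et al. (2026), $U$ is chosen independently of the rewards. The unlearner $\pi'$ receives $U$, the learned arm $\pi(D)$ and stored statistics $T(D)$, and returns an arm $\hat a'$.

**Definition 2.1** ($(\varepsilon,\delta)$-UL; Sekhari et al., 2021; Ye et al., 2026). Let $P$ be the law of the *real run* $\pi'(U,\pi(D),T(D))$, and $Q$ the law of the *reference run* $\pi'(\emptyset,\pi(D'),T(D'))$. The pair $(\pi,\pi')$ is $(\varepsilon,\delta)$-UL if, for every $D$, $U\subseteq D$ and set of arms $A$,
$$P(A)\le e^\varepsilon Q(A)+\delta\quad\text{and}\quad Q(A)\le e^\varepsilon P(A)+\delta .$$

We let the reference run see $D'$ and $\mathbf k$, but nothing computed from the deleted rewards. Under $\mathcal M_f$, the profile is already determined by $D'$.

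In Ye et al. (2026), the lower bounds give the reference run only $D'$, whereas the LCB-based algorithms also give it $\mathbf k$ and $\pi(D)$. Access to $\pi(D)$ must be excluded from the minimax problem, because returning $\pi(D)$ in both runs would then be $(0,0)$-UL. Thus our upper bounds use less side information than theirs, and our lower bounds permit more.

We write $\mathrm{SubOpt}$ for the infimum, over $(\varepsilon,\delta)$-UL pairs, of the worst-case value of $\mathbb E[\mathrm{gap}(\hat a')]$.

- In $\mathrm{SubOpt}(\mathbf N,N_*,\mathbf k,\varepsilon,\delta)$, the worst case is over reward distributions under $\mathcal M_f$.
- In $\mathrm{SubOpt}(N,C^*,\ell,k,\varepsilon,\delta)$, it is over reward distributions, policies and request rules under $\mathcal M_d$. A request may touch at most $\ell$ arms and delete at most $k$ samples from each.

## 3 Our Results

Definition 2.1 restricts the real run in two ways. It can put all its mass on an arm only if the reference run gives that arm mass at least $1/K$, where
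$$K=\frac{e^\varepsilon}{1-\delta}.$$
It must also repeat about an $e^{-\varepsilon}$ fraction of the reference run's mistakes. Each restriction contributes one term to the rate.

**Notations.** Let $\hat\mu$ and $\hat\mu'$ be the empirical means on $D$ and $D'$, with $\hat\mu'(a)=1/2$ if $N'(a)=0$. The *source arms* are $\mathcal S=\{a\in\mathcal C:k(a)>0\}$, and under $\mathcal M_f$ we put $\ell=|\mathcal S|$. Let $N_1\le N_2\le\cdots$ be the counts $N(a)$ for $a\in\mathcal C$. Let $n_1\le\dots\le n_\ell$ be the numbers $\max\{1,N'(a)\}$ for $a\in\mathcal S$, and index the source arms in this order. For real $n\ge1$, define
$$\sigma(j,n)=\min\Big\{1,\sqrt{\tfrac{\ln(j+1)}{n}}\Big\},\qquad \rho=\max_{j\le|\mathcal C|}\sigma(j,N_j).\tag{1}$$
With $\lambda_n(t)=\sqrt{n\min\{n,\ln(e/t)\}}$, define
$$\Psi(\ell,n)=e^{-\varepsilon}\sigma(\ell,n)+\Lambda\Big(\frac K\ell,n\Big),\qquad
\Lambda(u,n)=\begin{cases}\min\big\{1,\sqrt{\ln(1/u)/n}\big\},&u\le\frac12,\\[2pt] (1-u)/\lambda_n(1-u),&\frac12<u<1,\\[2pt] 0,&u\ge1.\end{cases}\tag{2}$$
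We set $\Psi=0$ when $\ell=0$. The function $\Psi$ is nondecreasing in $\ell$ and nonincreasing in $n$, and $\Psi(\ell,cn)\ge\Psi(\ell,n)/c$ for $c\ge1$. Constants in $O,\Omega,\Theta$ are universal, and ties are broken in a fixed order.

### 3.1 Unlearning Algorithms and Upper Bounds

The learner returns $\pi(D)=\arg\max_{a\in\mathcal C}\hat\mu(a)$ and stores the count and reward sum of each arm. For each $a\in\mathcal C$, it also stores a histogram of the rewards rounded down to multiples of $1/\lceil\sqrt{N(a)}\rceil$. This takes $O(m+\sqrt{mN})$ numbers, and the histograms are read only in rule (iii) below. Proofs are in Appendix A.1.

> **Algorithm 1: Shortlist mechanism**
>
> **Input:** statistics $T(D)$, request $U$, parameters $N_*,\varepsilon,\delta$.
>
> 1. Subtract $U$ from a copy of the statistics, and set $\tilde a\leftarrow\arg\max_{a\in\mathcal C}\hat\mu'(a)$ and $\ell\leftarrow|\mathcal S|$. If $K<4$ or $\ell=0$, set $L\leftarrow\{\tilde a\}$ and go to step 5.
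> 2. Set $J\leftarrow\lfloor K\rfloor-2$ and choose $B\subseteq\mathcal S$ as follows.
>    - **(i)** If $J\ge\ell$, take $B=\mathcal S$.
>    - **(ii)** If $J<\frac{15}{16}\ell$, let $h=\lceil J/2\rceil$. Take the source arms of index less than $h$, together with the $h$ other source arms of largest $\hat\mu'$.
>    - **(iii)** Otherwise, let $n=\min_{a\in\mathcal S}N'(a)$. For each source arm $a$, draw $n$ of its retained rounded rewards without replacement. Replace each drawn value $r$ by an independent $\mathrm{Ber}(r)$ bit, and let $X_a$ be the sum of the bits. Take the $J$ arms with largest $Y_a=X_a+V_a$, where the $V_a$ are independent and uniform on $[0,1)$.
> 3. Let $B^+$ be $B$ together with the arm of largest $\hat\mu'$ in $\mathcal C\setminus\mathcal S$, if that set is nonempty.
> 4. Set $w\leftarrow\max_{j\le\ell}\sqrt{\ln(K(j+1))/n_j}$ and $L\leftarrow\{\tilde a\}\cup\{a\in B^+:\hat\mu'(a)\ge\hat\mu'(\tilde a)-2w\}$.
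> 5. Let $Q_L$ put mass $1/K$ on each arm of $L\setminus\{\tilde a\}$ and the rest on $\tilde a$.
> 6. Set $\check a\leftarrow\arg\max_{a\in L}\hat\mu(a)$.
>
> **Output:** $\check a$ with probability $1-e^{-\varepsilon}$, and a draw from $Q_L$ otherwise.

**Theorem 3.1.** *For all $\varepsilon\ge0$ and $\delta\in[0,1)$, Algorithm 1 is $(\varepsilon,\delta)$-UL under both models.*

**Theorem 3.2** ($\mathcal M_f$). *For all $\mathbf N,N_*,\mathbf k$, $\varepsilon\ge0$ and $\delta\in[0,1)$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{gap}(\hat a')]=O\big(\rho+\Psi(\ell,n_1)\big).$$

**Remark 3.3.** For one source arm $a_0$, the bound is $O(\rho+e^{-\varepsilon}/\sqrt{n_1})$. Its order never exceeds that of Theorem 3.3 of Ye et al. (2026): the second term is $O(\rho)$ if $k\le N(a_0)/2$, and otherwise $k\gamma/N(a_0)=\Omega(1/\varepsilon)$. For example, take two arms with $N/2$ samples each, and leave one of them with $N^{2/3}$ samples. Their bound returns to its no-deletion value only when $\varepsilon=\Omega(\sqrt{N/\ln N})$. Ours does so at $\varepsilon=\frac16\ln N$.

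Under $\mathcal M_d$, put
$$\nu=N/C^*,\qquad\theta=\sqrt{\nu\ln N},\qquad M=\min\{m,\lfloor C^*\rfloor\}.$$
We run Algorithm 1 with $N_*=\nu-\theta$. If $\mathcal C$ is empty, both runs return arm 1.

**Theorem 3.4** ($\mathcal M_d$). *Let $C^*\ge2$, $N\ge2$ and $N\ge8C^*\ln N$. For all $\ell,k\ge1$, $\varepsilon\ge0$ and $\delta\in[0,1)$,*
$$\mathrm{SubOpt}(N,C^*,\ell,k,\varepsilon,\delta)=O\Big(\sqrt{\tfrac{C^*\ln M}{N}}+\Psi\big(\ell,\max\{1,\nu-k-\theta\}\big)\Big).$$

**Remark 3.5.** These gains do not come from making the reference run a poor learner. The proof of Theorem 3.2 shows that its sub-optimality is $O(\rho+\sigma(\ell,n_1))$, the same bound as for rollback.

### 3.2 Lower Bounds

The following bounds hold even when $T(D)=D$. Proofs are in Appendix A.2.

**Theorem 3.6** ($\mathcal M_f$). *For all $\mathbf N,N_*,\mathbf k$, $\varepsilon\ge0$ and $\delta\le1/4$,*
$$\mathrm{SubOpt}(\mathbf N,N_*,\mathbf k,\varepsilon,\delta)=\Omega\Big(\rho+\max_{j\le\ell}\Psi(j,n_j)\Big).$$

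Taking $j=\ell$ and combining with Theorem 3.2 gives our main result.

**Corollary 3.7** (Minimax rate). *Suppose $n_\ell=O(n_1)$, as holds for every single-source request. Then for all $\varepsilon\ge0$ and $\delta\le1/4$,*
$$\mathrm{SubOpt}(\mathbf N,N_*,\mathbf k,\varepsilon,\delta)=\Theta\Big(\rho+e^{-\varepsilon}\sigma(\ell,n_1)+\Lambda\Big(\frac{e^\varepsilon}{(1-\delta)\ell},\,n_1\Big)\Big).$$

**Remark 3.8.** Let $\ell\ge2$ and $n=n_1\ge\ln\ell$. The cost $\Psi$ has order $\sqrt{\ln\ell/n}$ for $K\le\sqrt\ell$, and it still has order $1/\sqrt n$ at $K=\ell/2$. At $K=\ell$, its order is $\sqrt{\ln\ell}/(\ell\sqrt n)$. So raising $\varepsilon$ by $\ln2$ divides the cost by about $\ell/\sqrt{\ln\ell}$. The middle branch of $\Lambda$ describes this drop.

**Theorem 3.9** ($\mathcal M_d$). *Under the assumptions of Theorem 3.4, if $\ell<M$ and $\delta\le1/4$, then*
$$\mathrm{SubOpt}(N,C^*,\ell,k,\varepsilon,\delta)=\Omega\Big(\sqrt{\tfrac{C^*\ln M}{N}}+\Psi\big(\ell,\max\{1,\nu-k+2\theta\}\big)\Big).$$

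**Remark 3.10.** Under these assumptions, Theorems 3.4 and 3.9 match whenever $|k-\nu|\ge2\theta$, because the second arguments of $\Psi$ then differ by a factor of at most 4. The condition $\ell<M$ always holds for single-source requests.

### 3.3 Extensions

**3.3.1 Unbalanced Requests.** The lower bound of Theorem 3.6 remains nearly tight when the retained counts are very different. Let $\Phi(\varepsilon)=\rho+\max_{j\le\ell}\Psi(j,n_j)$, viewed as a function of $\varepsilon$ with all other parameters fixed. The proof is in Appendix A.3.

**Theorem 3.11** ($\mathcal M_f$). *Let $\delta\le1/4$ and $\varepsilon'=\max\{0,\varepsilon-\frac12\ln(1+\varepsilon)-3\}$. For all $\mathbf N,N_*,\mathbf k$, the value $\mathrm{SubOpt}(\mathbf N,N_*,\mathbf k,\varepsilon,\delta)$ is $\Omega(\Phi(\varepsilon))$ and $O(\Phi(\varepsilon'))$.*

**3.3.2 The Exact Exponent for $C^*\in(1,2)$.** In this regime the counts alone identify $a^*$, so revealing $\mathbf k$ to the reference run would undo the deletion. For this result only, the reference run does not see $\mathbf k$, which is also the convention of Ye et al. (2026) in this regime. Let $p=1/C^*$. Let $I(z)=\mathrm{KL}(\mathrm{Ber}(z)\,\|\,\mathrm{Ber}(p))$ for $z\le p$, and $I(z)=0$ for $z>p$. The proof is in Appendix A.4.

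**Theorem 3.12** ($\mathcal M_d$). *Fix $m\ge2$, $C^*\in(1,2)$, $\kappa\in(0,2p-1)$ and $\alpha\ge0$. Allow all nonempty requests of total size at most $\kappa N$. If $\delta=0$ and $\varepsilon/N\to\alpha$ as $N\to\infty$, then*
$$-\frac1N\ln\mathrm{SubOpt}\longrightarrow\min\Big\{I\Big(\frac12\Big),\ \alpha+I\Big(\frac{1+\kappa}2\Big)\Big\}.$$
*The limit is the same if only single-source requests are allowed.*

**Remark 3.13.** For $\alpha=0$, the upper bound is the Chernoff step in the proof of Theorem 3.11 of Ye et al. (2026). Our lower bound shows that their imitation algorithm has the optimal exponent when $\varepsilon=o(N)$.

**3.3.3 The Earlier Multi-Source Bound.** Theorem 3.13 of Ye et al. (2026) has no term like $\Lambda$. This is possible only because its reference run receives $\pi(D)$. To see this, let $\varepsilon$ be a large integer, $\delta=1/20$ and $m=\ell=\lceil e^{2\varepsilon}\rceil$. Give every arm $N_*=\varepsilon^3$ samples, of which $2\varepsilon^2$ are retained. The hypotheses of that theorem hold, and its bound is $O(1/\varepsilon)$. Theorem 3.6 gives $\Omega(1/\sqrt\varepsilon)$ for every algorithm whose reference run does not depend on the deleted rewards.

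## 4 Conclusion and Future Work

The cost of unlearning in offline MAB has two parts. One is an $e^{-\varepsilon}$ fraction of the cost of rollback. The other is the cost of shortlisting $e^\varepsilon/(1-\delta)$ arms from the retained data. Our results are theoretical, and we report no experiments.

Constant-factor rates remain open for very unbalanced requests, and under $\mathcal M_d$ when $|k-\nu|<2\theta$ or $\ell\ge M$. Unlike LCB, our algorithm uses $N_*$ or $C^*$, and the price of adapting to them is also open.

## Impact Statement

The improvements over rollback are largest when $\varepsilon$ is large, where the protection of deleted records is weak. Our results describe this trade-off and do not recommend a particular $\varepsilon$.

## References

- Cao, Y. and Yang, J. Towards making systems forget with machine unlearning. *IEEE S&P*, 2015.
- Desu, M. M. and Sobel, M. A fixed subset-size approach to the selection problem. *Biometrika*, 55, 1968.
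- Ginart, A., Guan, M., Valiant, G., and Zou, J. Making AI forget you: Data deletion in machine learning. *NeurIPS*, 2019.
- Gupta, S. S. On some multiple decision (selection and ranking) rules. *Technometrics*, 7, 1965.
- Hardt, M. and Talwar, K. On the geometry of differential privacy. *STOC*, 2010.
- Nguyen-Tang, T. and Arora, R. Exact unlearning in reinforcement learning. arXiv:2606.04182, 2026.
- Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., and Russell, S. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.
- Regehr, M., Kamath, G., and Lowy, A. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
- Sekhari, A., Acharya, J., Kamath, G., and Suresh, A. T. Remember what you want to forget: Algorithms for machine unlearning. *NeurIPS*, 2021.
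- van Handel, R. On the spectral norm of Gaussian random matrices. *Trans. Amer. Math. Soc.*, 369, 2017.
- Warner, S. L. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 60, 1965.
- Xiao, C. et al. On the optimality of batch policy optimization algorithms. *ICML*, 2021.
- Ye, Z., Wang, R., Wang, X., Liu, X., Li, S., and Hajiesmaili, M. Unlearning offline stochastic multi-armed bandits. arXiv:2605.00638, 2026.

## Appendix A: Missing Proofs in Section 3

### A.1 Algorithms and Upper Bounds

We first specify the reference run.

> **Algorithm 2: Shortlist mechanism with input $\emptyset$**
>
> **Input:** $D'$ and $\mathbf k$.
>
> 1. Compute $N(a)=N'(a)+k(a)$, the sets $\mathcal C$ and $\mathcal S$, and the retained statistics.
> 2. Compute $\tilde a$, $L$ and $Q_L$ as in steps 1–5 of Algorithm 1.
>
> **Output:** a draw from $Q_L$.

**Proof of Theorem 3.1.** The pair $(L,\tilde a)$ has the same law in both runs. It therefore suffices to prove the two inequalities given this pair, and then average. Since $|L|\le K$, $Q_L$ is a probability distribution that gives each arm of $L$ mass at least $1/K$. The real run has conditional law
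$$P_L(A)=e^{-\varepsilon}Q_L(A)+(1-e^{-\varepsilon})\mathbf 1\{\check a\in A\}.$$
Hence $Q_L(A)\le e^\varepsilon P_L(A)$. If $\check a\notin A$, then $P_L(A)\le Q_L(A)$. If $\check a\in A$, then $e^\varepsilon Q_L(A)+\delta\ge e^\varepsilon/K+\delta=1\ge P_L(A)$. ∎

This proof applies to any shortlist of at most $K$ arms that the reference run can compute, and to any choice of $\check a\in L$.

We now work under $\mathcal M_f$. Define
$$\eta=\max_{a\in\mathcal C}|\hat\mu(a)-\mu(a)|,\qquad\eta'=\max_{a\in\mathcal S}|\hat\mu'(a)-\mu(a)|,\qquad\rho'=\max_{j\le\ell}\sigma(j,n_j),$$
where empty maxima are 0. The source arm $a$ of index $j$ satisfies
$$\Pr\big[|\hat\mu'(a)-\mu(a)|\ge x\big]\le2e^{-2n_jx^2}.\tag{3}$$
This is Hoeffding's inequality when $N'(a)\ge1$. When $N'(a)=0$, the error is at most $1/2$, and the right side exceeds 1 for $x\le1/2$.

**Lemma A.1.** *We have $\mathbb E\eta^2\le2\rho^2$ and $\mathbb E\eta'^2\le2\rho'^2$. If $\ell\ge1$, then also $\mathbb E[\eta'\mathbf 1\{\eta'>w\}]\le2\rho'/K$.*

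*Proof.* The second claim is trivial if $\ell=0$ or $\rho'=1$. Otherwise $n_j\rho'^2\ge\ln(j+1)$ for all $j$, so (3) gives $\Pr[\eta'^2\ge\rho'^2y]\le2\sum_{j\ge1}(j+1)^{-2y}$. Integrating over $y\ge1$,
$$\frac{\mathbb E\eta'^2}{\rho'^2}\le1+\sum_{j\ge1}\frac1{(j+1)^2\ln(j+1)}\le2 .$$
The first claim has the same proof. Finally, (3) gives $\Pr[\eta'>w]\le2\sum_j(K(j+1))^{-2}\le2/K^2$, and Cauchy–Schwarz yields the third claim. ∎

The next lemma reduces the analysis to the loss of the set $B$, namely
$$G=\max_{a\in\mathcal S}\mu(a)-\max_{a\in B}\mu(a).$$

**Lemma A.2.** *Rollback satisfies $\mathbb E[\mathrm{gap}(\tilde a)]=O(\rho+\rho')$. Suppose $K\ge4$ and $\ell\ge1$, and let $\omega=\min\{1,w\}\cdot\min\{1,(\ell+1)/K\}$. For any rule choosing a nonempty $B\subseteq\mathcal S$ with $|B|\le J$, the reference run has expected gap $O(\rho+\rho'+\omega)$, and*
$$\mathbb E[\mathrm{gap}(\hat a')]=O\big(\rho+e^{-\varepsilon}(\rho'+\omega)+\mathbb EG\big).$$

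*Proof.* Let $\bar\eta=\max\{\eta,\eta'\}$. Since $\hat\mu'=\hat\mu$ on $\mathcal C\setminus\mathcal S$, we have $|\hat\mu'-\mu|\le\bar\eta$ on $\mathcal C$. Thus $\mathrm{gap}(\tilde a)\le2\bar\eta$, and Lemma A.1 gives the first claim.

Every $a\in L$ has $\mathrm{gap}(a)\le2\bar\eta+2\min\{1,w\}$. Also, $Q_L$ puts mass at most $\min\{1,(\ell+1)/K\}$ outside $\tilde a$. So the reference run has expected gap at most $2\mathbb E\bar\eta+2\omega$, which is the second claim.

Let $c$ be the arm of $B^+$ with the largest true mean. If $a^*\in\mathcal S$, then $\mathrm{gap}(c)\le G$. Otherwise the arm added in step 3 shows that $\mathrm{gap}(c)\le2\eta$. If $c\notin L$, then $\hat\mu'(\tilde a)>\hat\mu'(c)+2w$, so $\mathrm{gap}(\tilde a)\le\mathrm{gap}(c)+2(\bar\eta-w)$. In all cases,
$$\min_{a\in L}\mathrm{gap}(a)\le G+2\eta+2(\bar\eta-w)_+\le G+4\eta+2\eta'\mathbf 1\{\eta'>w\}.$$
The gap of $\check a$ exceeds this minimum by at most $2\eta$. By Lemma A.1,
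$$\mathbb E[\mathrm{gap}(\check a)]\le\mathbb EG+6\sqrt2\,\rho+4\rho'/K .$$
Add $e^{-\varepsilon}$ times the bound for the reference run, and use $1/K\le e^{-\varepsilon}$. ∎

**Lemma A.3** (Rule (ii)). *For any $1\le J<\ell$, the selection in rule (ii) has $\mathbb EG\le\min\{1,3s\}$, where $s^2=\max_{h\le j\le\ell}\ln(2j/h)/n_j$.*

*Proof.* Let $a^\circ$ be a best source arm, and suppose $G>2x>0$. Then $a^\circ\notin B$, so its index is at least $h$. Each of the $h$ arms chosen by ranking has $\hat\mu'(a)\ge\hat\mu'(a^\circ)$ and $\mu(a)<\mu(a^\circ)-2x$. So either $a^\circ$ has estimation error at least $x$, or all $h$ of these arms do.

Take $x=s\sqrt y$ with $y\ge1$. By (3), the arm of index $j\ge h$ has error at least $x$ with probability at most $2(2j/h)^{-2y}\le2\cdot4^{-y}(h/j)^2$. We have $\sum_{j\ge h}(h/j)^2\le2h$. Markov's inequality for the number of such arms then gives
$$\Pr[G>2s\sqrt y]\le2\cdot4^{-y}+4\cdot4^{-y}.$$
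Hence $\mathbb EG^2\le4s^2\big(1+\int_1^\infty6\cdot4^{-y}\,dy\big)\le9s^2$. ∎

In the critical window, we need to know how fast a binomial tail shrinks relative to its own size. Let $F_p$ be the distribution function of $X+V$, where $X\sim\mathrm{Bin}(n,p)$, $n\ge1$, and $V$ is independent and uniform on $[0,1)$.

**Lemma A.4.** *If $v=F_p(y)\in(0,1/4]$ and $0\le x\le1-p$, then*
$$F_{p+x}(y)\le v\exp\Big(-\frac x6\sqrt{n\min\{n,\ln(1/v)\}}\Big).$$

*Proof.* Write $f(q)=F_q(y)$. If $y<1$, then $f(q)=y(1-q)^n$. Since $1-p-x\le(1-p)(1-x)$, we get $f(p+x)\le ve^{-nx}$, which suffices.

Otherwise $y=i+\zeta$ with an integer $1\le i\le n$ and $\zeta\in[0,1)$, and
$$f(q)=(1-\zeta)\Pr\nolimits_q[X\le i-1]+\zeta\Pr\nolimits_q[X\le i].$$
We claim that $f$ is log-concave. For $i=n$, it equals $1-(1-\zeta)q^n$, which is concave. For $i<n$, we have $f(1)=0$ and
$$-f'(q)=n\,q^{i-1}(1-q)^{n-1-i}\Big[(1-\zeta)\tbinom{n-1}{i-1}(1-q)+\zeta\tbinom{n-1}{i}q\Big].$$
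This is a product of log-concave functions. The tail integral of a log-concave function is log-concave (Prékopa, 1973), which proves the claim.

Since $f(0)=1$, there is $p_0\in(0,p)$ with $f(p_0)=1/2$. Then $\Pr_{p_0}[X\ge y-1]\ge1/2$ and $\Pr_p[X\le y]\ge v$. Hoeffding's inequality gives
$$y-1-np_0\le\sqrt{\tfrac n2\ln2},\qquad np-y\le\sqrt{\tfrac n2\ln(1/v)} .$$
Adding these and using $v\le1/4$, we get $p-p_0\le3\sqrt{\ln(1/v)/n}$. Also $\ln\frac1{2v}\ge\frac12\ln\frac1v$. By concavity of $\ln f$,
$$\ln\frac{f(p+x)}{f(p)}\le-x\,\frac{\ln(1/(2v))}{p-p_0}\le-\frac x6\sqrt{n\ln(1/v)}.\qquad∎$$

**Lemma A.5** (Rule (iii)). *If $t=1-J/\ell\in(0,1/16]$, then rule (iii) has $\mathbb EG=O(\rho+t/\lambda_{n_1}(t))$.*

*Proof.* If $n=0$, then $B$ is a uniformly random $J$-subset, so $\mathbb EG\le t=t/\lambda_1(t)$. Assume now that $n=n_1\ge1$, and write $\lambda=\lambda_n(t)$.

The variables $X_a\sim\mathrm{Bin}(n,p_a)$ are independent, where $p_a$ is the mean rounded reward. We have $0\le\mu(a)-p_a\le N_1^{-1/2}\le2\rho$. It therefore suffices to bound the mean of $G'=\max_{\mathcal S}p_a-\max_Bp_a$. Let $a^\circ$ attain $p^\circ=\max_{\mathcal S}p_a$, fix $x\in(0,p^\circ)$, and put $q=p^\circ-x$. If $G'>x$, then all $J$ arms of $B$ satisfy $p_a<q$ and $Y_a\ge Y_{a^\circ}$. We bound the probability of this event in two ways.

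*First bound.* By stochastic monotonicity of the binomial, we can construct i.i.d. variables $Y'_a\sim F_q$ for $a\in\mathcal S\setminus\{a^\circ\}$, independent of $Y_{a^\circ}$, such that $Y'_a\ge Y_a$ whenever $p_a<q$. Let $b=\ell-J$, and let $Y'$ be the $b$-th smallest of these $\ell-1$ variables. If $G'>x$, at least $J$ of them are at least $Y_{a^\circ}$, so $Y_{a^\circ}\le Y'$. Hence
$$\Pr[G'>x]\le\mathbb E\,F_{p^\circ}(Y').$$
The variable $W=F_q(Y')$ is the $b$-th smallest of $\ell-1$ independent uniforms. Therefore
$$\mathbb EW=t,\qquad\mathbb EW^4=\prod_{i=0}^3\frac{b+i}{\ell+i}\le24t^4,\qquad\Pr[W>\sqrt t]\le24t^2 .$$
When $W\le\sqrt t\le1/4$, we have $\ln(1/W)\ge\frac14\ln(e/t)$, and Lemma A.4 gives $F_{p^\circ}(Y')\le We^{-x\lambda/12}$. So
$$\Pr[G'>x]\le te^{-x\lambda/12}+24t^2 .$$

*Second bound.* The inequality $Y_a\ge Y_{a^\circ}$ implies $X_a\ge X_{a^\circ}$. So if $G'>x$, either $X_{a^\circ}/n\le p^\circ-x/2$, or at least $J$ arms have $X_a/n\ge p_a+x/2$. The inequalities of Hoeffding and Markov give
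$$\Pr[G'>x]\le(1+\ell/J)e^{-nx^2/2}\le3e^{-nx^2/2}.$$

Combining the two bounds, and bounding a minimum by a weighted geometric mean,
$$\Pr[G'>x]\le te^{-x\lambda/12}+\min\{24t^2,3e^{-nx^2/2}\}\le te^{-x\lambda/12}+24t^{3/2}e^{-nx^2/8}.$$
Since $G'\le p^\circ$, integration gives $\mathbb EG'=O(t/\lambda+t^{3/2}/\sqrt n)$. Finally, $t\ln(e/t)\le1$ implies $t^{3/2}/\sqrt n\le t/\lambda$. ∎

**Proof of Theorem 3.2.** Write $\sigma=\sigma(\ell,n_1)$. If $\ell=0$, the first claim of Lemma A.2 suffices. Otherwise $\rho'\le\sigma$ and $n_1^{-1/2}=O(\sigma)$. If $K<4$, then $e^{-\varepsilon}>1/4$, and the first claim of Lemma A.2 again suffices.

Let $K\ge4$ and $\chi=\max\{1,K/(\ell+1)\}$. Then
$$\ln(K(\ell+1))\le\ln\chi+2\ln(\ell+1)\le3\chi^2\ln(\ell+1),$$
so $\omega=\min\{1,w\}/\chi\le\sqrt3\,\sigma$. By Lemma A.2, it remains to show $\mathbb EG=O(\rho+\Psi(\ell,n_1))$. Put $u=K/\ell$, and note that $K-3<J\le K$.

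*Rule (i).* Here $G=0$.

*Rule (ii).* We have $h\ge K/8$, so $s^2\le\ln(16/u)/n_1$ in Lemma A.3.

- If $u\le1/2$, then $\ln(16/u)\le5\ln(1/u)$, and $\mathbb EG=O(\Lambda(u,n_1))$.
- If $1/2<u\le31/32$, then $\mathbb EG=O(n_1^{-1/2})=O(\Lambda(u,n_1))$.
- If $u>31/32$, then $\frac{31}{32}\ell<K<\frac{15}{16}\ell+3$. This forces $\ell<96$ and $e^\varepsilon\le K<93$. So $\mathbb EG=O(n_1^{-1/2})=O(e^{-\varepsilon}\sigma)$.

*Rule (iii).* We apply Lemma A.5, noting that $1-u\le t<1-u+3/\ell$ and $t\le1/16$.

- If $1-u\ge3/\ell$, then $1-u\le t\le2(1-u)$, so $t/\lambda_{n_1}(t)=O(\Lambda(u,n_1))$.
- Otherwise $t<6/\ell$. Since $e^\varepsilon\le K<\ell+2$, we get $t/\lambda_{n_1}(t)\le6/(\ell\sqrt{n_1})=O(e^{-\varepsilon}\sigma)$. ∎

**Proof of Theorem 3.4.** The count $N(a^*)$ stochastically dominates $\mathrm{Bin}(N,1/C^*)$. The Chernoff bound gives
$$\Pr[a^*\notin\mathcal C]\le e^{-\theta^2/(2\nu)}=N^{-1/2},$$
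which is absorbed by the first term of the theorem.

Now condition on the counts and the profile, with $a^*\in\mathcal C$. The data then follow $\mathcal M_f$. Since $\nu\ge8\ln N$, we have $N_*\ge\nu/2$. So $|\mathcal C|\le\min\{m,2C^*\}\le3M$ and $\rho=O(\sqrt{\ln M/\nu})$. There are at most $\ell$ source arms, and $n_1\ge\max\{1,\nu-\theta-k\}$. Theorem 3.2 and the monotonicity of $\Psi$ finish the proof. ∎

### A.2 Lower Bounds

The priors in the next lemma do not depend on the exact counts, so they serve both models. The $e^{-\varepsilon}$ transfer in part (b) is the step used by Ye et al. (2026) for two arms.

**Lemma A.6.** *Let $\delta\le1/4$ and $n\ge1$. Let $\mathcal C$ be any set of at least two arms, and let $H\subseteq\mathcal C$ have size $j\ge1$. There are priors $\Pi_1,\Pi_2$ on Bernoulli instances with a best arm in $\mathcal C$, depending only on $(\mathcal C,H,n,K)$, with the following properties. For all fixed counts and profiles, every $(\varepsilon,\delta)$-UL pair has average expected gap*

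- *(a) $\Omega(\sigma(j,n))$ under $\Pi_1$, if $N(a)\le n$ on $H$;*
- *(b) $\Omega(e^{-\varepsilon}\sigma(j,n))$ under $\Pi_1$, if $N'(a)\le n$ on $H$;*
- *(c) $\Omega(\Lambda(K/j,n))$ under $\Pi_2$, if $N'(a)\le n$ on $H$.*

*Proof.* Let $\mathbb E_0$ refer to the instance in which all means equal $1/2$. Let $\mathcal I_a$ be the instance obtained by raising $\mu(a)$ to $1/2+\Delta$. Suppose that at most $n$ rewards $r_i$ of arm $a$ are observed, and put $\xi_i=2r_i-1$. The likelihood ratio of $\mathcal I_a$ is $Z_a=\prod_i(1+2\Delta\xi_i)$, and
$$\mathbb E_0Z_a^2\le e^{4n\Delta^2}.\tag{4}$$

*The prior $\Pi_1$.* Take $\Delta=\sigma(j,n)/8$, so that (4) is at most $(j+1)^{1/16}$. We construct $\Pi_1$ so that every wrong arm has gap at least $\Delta$, and any rule seeing at most $n$ samples of each arm in $H$ errs with probability at least $1/3$.

For $j\ge3$, let $\Pi_1$ be uniform on $\{\mathcal I_a:a\in H\}$. Suppose a rule outputs $a$ with probability $g(a)$ given the data. By Cauchy–Schwarz and $\sum_ag(a)^2\le1$, its success probability is
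$$\frac1j\sum_{a\in H}\mathbb E_0[g(a)Z_a]\le\sqrt{\frac{(j+1)^{1/16}}j}\le\frac23 .$$

For $j\le2$, fix $a\in H$ and another arm $a'\in\mathcal C$. Let $\mu(a)=1/2\pm\Delta$ with a uniform sign, let $\mu(a')=1/2$, and give all other arms mean 0. By (4), each of the two data laws has $\chi^2$-divergence at most $3^{1/16}-1$ from the law with $\mu(a)=1/2$. Their total variation distance is thus at most $\sqrt{3^{1/16}-1}<1/3$. So the error probability is at least $1/3$.

Applying this to the real run proves (a). For (b), apply it to the reference run, which sees only retained rewards. Let $A$ be the set of wrong arms. Definition 2.1 gives $P(A)\ge e^{-\varepsilon}(Q(A)-\delta)$ for every dataset. On average, the real run therefore errs with probability at least $e^{-\varepsilon}/12$.

*The prior $\Pi_2$.* Let $u=K/j$. We may assume $u<1$, since otherwise $\Lambda=0$. Let $\Pi_2$ be uniform on $\{\mathcal I_a:a\in H\}$, with $\Delta$ chosen below. The constraint $P(a)\le e^\varepsilon Q(a)+\delta$ implies
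$$1-P(a)\ge(1-\delta)(1-f),\qquad\text{where } f=\min\{1,KQ(a)\}.$$
Here $f$ depends only on $a$ and the retained data. From now on, $\mathbb E_0$ also averages over an independent uniform $a\in H$, and $Z=Z_a$ is the likelihood ratio of the retained data. Then $\mathbb E_0f\le u$, and the average expected gap is at least
$$\tfrac34\,\Delta\;\mathbb E_0[(1-f)Z].\tag{5}$$

If $u\le1/2$, take $\Delta=\Lambda(u,n)/4$. By (4) and Cauchy–Schwarz, $\mathbb E_0[fZ]\le\sqrt{u\cdot u^{-1/4}}\le2^{-3/8}<4/5$. Since $\mathbb E_0Z=1$, (5) is $\Omega(\Lambda(u,n))$.

If $u>1/2$, let $t=1-u$ and $\lambda=\lambda_n(t)\ge\sqrt n$, and take $\Delta=1/(8\lambda)$. Let $E$ be the event $\sum_i\xi_i\ge-\sqrt2\,\lambda$. If $\lambda=n$, then $E$ always holds. Otherwise Hoeffding's inequality gives $\Pr_0[E^c]\le e^{-\lambda^2/n}=t/e$. On $E$, the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$\ln Z\ge2\Delta\sum_i\xi_i-4n\Delta^2\ge-\frac{\sqrt2}4-\frac1{16}>-\frac12 .$$
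Therefore $\mathbb E_0[(1-f)Z]\ge e^{-1/2}(t-t/e)\ge t/3$, and (5) is at least $t/(32\lambda)=\Lambda(u,n)/32$. ∎

**Proof of Theorem 3.6.** Apply Lemma A.6(a) to the $j$ least sampled candidates, with $n=N_j$. Maximizing over $j$ gives $\Omega(\rho)$. Apply parts (b) and (c) to the first $j$ source arms, with $n=n_j$. This gives the two terms of $\Psi(j,n_j)$. The worst case is at least each of these three bounds, and hence at least a third of their sum. ∎

**Proof of Theorem 3.9.** Let $d(a)=1/C^*$ for $a<M$, and give arm $M$ the remaining mass, which is at least $1/C^*$. Every arm of $[M]$ may then be optimal. The request deletes $\min\{k,N(a)\}$ samples from each arm $a\le\ell$.

Since $2\theta\le\nu$, the Chernoff bound gives $\Pr[N(a)>\nu+2\theta]\le e^{-4\theta^2/(3\nu)}=N^{-4/3}$ for each $a<M$. Also $M\le C^*\le N/2$. So with probability at least $1/2$, all these counts are at most $\nu+2\theta\le2\nu$. The law of the counts does not depend on the reward distributions.

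Condition on any such counts, and use Lemma A.6 with $\mathcal C=[M]$. Part (a), with $H=[M-1]$ and $n=2\nu$, gives $\Omega(\sqrt{\ln M/\nu})$. Parts (b) and (c), with $H=[\ell]$ and $n=\max\{1,\nu-k+2\theta\}$, give the two terms of $\Psi(\ell,n)$. The priors do not depend on the counts, so we may average each bound over the counts. ∎

### A.3 Unbalanced Requests

**Proof of Theorem 3.11.** The lower bound is Theorem 3.6. If $\varepsilon'=0$ or $\ell=0$, rollback attains $O(\rho+\rho')=O(\Phi(\varepsilon'))$.

Otherwise $K>e^3$. Run Algorithm 1, using rule (ii) whenever $J<\ell$. The proof of Theorem 3.1 is unchanged. We bound the terms of Lemma A.2.

Since $\ln(K(j+1))\le(1+\log_2K)\ln(j+1)$ and $K\le\frac43e^\varepsilon$, we have $\omega=O(\sqrt{1+\varepsilon}\,\rho')$. Hence $e^{-\varepsilon}(\rho'+\omega)=O(e^{-\varepsilon'}\rho')$.

If $J\ge\ell$, then $G=0$. Otherwise let $K'=e^{\varepsilon'}/(1-\delta)$, so that $K'\le K/16\le h/2$. For $j\ge h$, we have $K'/j\le1/2$ and $\ln(2j/h)\le\ln(j/K')$. Lemma A.3 gives $\mathbb EG\le3\max_j\Lambda(K'/j,n_j)$. All terms are therefore $O(\Phi(\varepsilon'))$. ∎

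### A.4 The Exact Exponent for $C^*\in(1,2)$

**Proof of Theorem 3.12.** Let $z_0=(1+\kappa)/2<p$, and let $I^*=\min\{I(1/2),\alpha+I(z_0)\}$ be the claimed limit. The function $I$ is continuous, convex and nonincreasing. With $\beta=N(a^*)/N$, the Chernoff bound gives $\Pr[\beta\le z]\le e^{-NI(z)}$ for all $z\ge0$.

*Upper bound.* Let $\tilde a$ be the most frequent arm in $D'$. If $\beta>z_0$, then $\tilde a=a^*$. So returning $\tilde a$ suffices when $\alpha=0$.

If $\alpha>0$, then $K=e^\varepsilon\ge m$ for large $N$. Choose $z\in[1/2,z_0]$ with $I(z)=I^*$, and set
$$L=\{\tilde a\}\cup\{a:N'(a)>(z-\kappa)N\},\qquad\check a=\arg\max_{a\in L}N(a).$$
Use $Q_L$ and the output rule of Algorithm 1. The shortlist depends only on $D'$ and the problem parameters, so the proof of Theorem 3.1 gives $(\varepsilon,0)$-UL.

If $\beta>z$, then $a^*\in L$ and $\check a=a^*$. The set $L\setminus\{\tilde a\}$ can contain an arm other than $a^*$ only if $1-\beta>z-\kappa$, that is, $\beta<2z_0-z$. Hence
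$$\Pr[\hat a'\ne a^*]\le e^{-NI(z)}+e^{-\varepsilon}e^{-NI(z_0)}+me^{-2\varepsilon}e^{-NI(2z_0-z)}.$$
By convexity, $I(2z_0-z)\ge2I(z_0)-I(z)\ge I(z_0)-\alpha$. So each term is at most $e^{-NI^*+o(N)}$.

*Lower bound.* For $i\in\{1,2\}$, let instance $i$ have $d(i)=p$ and $d(3-i)=1-p$. Arm $i$ has $\mathrm{Ber}(1/N)$ rewards, and all other arms have reward 0. A wrong arm costs $1/N$. Given the counts, all rewards vanish with probability at least $(1-1/N)^N\ge1/4$. By Stirling's formula, for fixed $z\in(0,p)$, the count $N(a^*)$ takes any prescribed value $zN+O(1)$ with probability $e^{-NI(z)+o(N)}$.

First consider the all-zero dataset with counts $(\lceil N/2\rceil,\lfloor N/2\rfloor)$, and a request for one sample of arm 1. The real run has the same input in both instances, so it errs with probability at least $1/2$ in one of them. Hence $\mathrm{SubOpt}\ge e^{-NI(1/2)-o(N)}$.

Next, let the request delete $k=\lfloor\kappa N\rfloor$ samples of the best arm whenever that many exist. Consider the all-zero retained dataset with counts $(\lceil(N-k)/2\rceil,\lfloor(N-k)/2\rfloor)$. In either instance it has probability $e^{-NI(z_0)+o(N)}$. On this dataset, the reference run errs with probability at least $1/2$ in one of the instances. In that instance, the real run errs with probability at least $e^{-\varepsilon}/2$. Hence $\mathrm{SubOpt}\ge e^{-N(\alpha+I(z_0))-o(N)}$.

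Both requests are single-source, which also proves the last assertion. ∎
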